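\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nest}{\mathrm{Nest}}
\newcommand{\NAG}{\mathrm{NAG}}

\title{Uniform Stability at a Nearly Accelerated Rate:\\ Nested Nesterov Iterations and the Hessian Continuity They Require}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth strongly convex losses with condition number $\kappa$, gradient descent is uniformly stable because it contracts the distance between any two runs, but it needs order $\kappa$ steps. Nesterov Accelerated Gradient (NAG) needs order $\sqrt\kappa$ steps and does not contract in general. We show that contraction and acceleration are compatible, up to a subpolynomial factor, when the Hessian is H\"older continuous. By nesting NAG inside itself, we construct a full-batch first-order optimizer with fixed coefficients that contracts a prescribed ball around the minimizer after $\kappa^{1/2+o(1)}$ gradient evaluations and then converges at the accelerated rate. Here the strong convexity constant $\gamma$ tends to zero while the other constants of the loss stay fixed. If the data-dependent part of the loss is $G$-Lipschitz, the same optimizer has uniform stability at most $5G^2/(2\gamma n)$ for every sample size $n$ and every dimension. For convex Lipschitz losses with bounded H\"older Hessians, we obtain error $T^{-2+o(1)}$ and stability $O(T^2/n)$ from $T$ gradients, with no dependence of $T$ on $n$. We then determine exactly how much continuity is needed. Among full-batch methods that move in the span of their gradients, accuracy $1/\kappa$ and this stability bound are attainable with $\kappa^{1/2+o(1)}$ gradients, uniformly in $n$, if and only if the (concave) modulus of continuity $\omega(s)$ of the Hessian decays faster than every power of $1/\log(1/s)$.
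\end{abstract}

\section{Introduction}

An optimizer used for learning should fit its training set quickly without \textit{overfitting} it. In \textit{empirical risk minimization} (ERM), the optimizer receives a sample $S=(z_1,\dots,z_n)$ and solves
\begin{equation}
\min_{w\in\R^d}\quad F_S(w)=\frac1n\sum_{i=1}^n f(w,z_i).
\end{equation}
The standard way to rule out overfitting is to show that runs on neighboring samples stay close. For gradient descent this follows from contraction of the update. \citet{LD26} propose to carry the argument over to accelerated methods, using quadratic Lyapunov functions and the integral quadratic constraints (IQCs) of \citet{LRP16}. Their program raises a basic question: \textit{on which losses, beyond quadratics, can an accelerated first-order optimizer contract the distance between two runs?}

We answer this at the level of the exponent of $\kappa$. Under a mild continuity condition on the Hessian, a new optimizer contracts a prescribed ball after $\kappa^{1/2+o(1)}$ gradients and is uniformly stable for all $n$ at once (Theorems \ref{thm:main} and \ref{thm:stab}). If the condition fails, no method moving in the span of its gradients matches this cost, accuracy and stability for all $n$ (Theorem \ref{thm:iff}). Throughout, gradients are exact and full-batch, norms are Euclidean or the induced operator norms, and logarithms are natural.

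\subsection{Convexity and Continuity Properties}

A \textit{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$.

\begin{definition}[Function Class]
$\mathcal F(\gamma,\beta,\omega)$ consists of all $C^2$ functions $F:\R^d\to\R$, in any dimension, such that for all $x,y$,
\[
\gamma I\preceq\nabla^2F(x)\preceq\beta I,\qquad \|\nabla^2F(x)-\nabla^2F(y)\|\le\omega(\|x-y\|).
\]
The condition number is $\kappa=\beta/\gamma$.
\end{definition}

\noindent
The decisive condition on the modulus is
\begin{equation}\label{eq:star}
\lim_{s\downarrow0}\ \omega(s)\log^p(1/s)=0\qquad\text{for every }p>0.
\end{equation}
It holds for Lipschitz and H\"older Hessians, and hence for logistic regression with bounded features.

A strongly convex function cannot have bounded gradients on all of $\R^d$. We therefore place the gradient bound on the part of the loss that depends on the data.

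\begin{definition}[Learning Problem]
A \textbf{learning problem} with parameters $(\gamma,\beta,\omega,G)$ consists of a starting point $w_0$ and losses $f(w,z)=h(w)+\ell(w,z)$ such that $f(\cdot,z)\in\mathcal F(\gamma,\beta,\omega)$, $\|\nabla h(w_0)\|\le G$, and $\|\nabla\ell(w,z)\|\le G$ for all $w,z$.
\end{definition}

\noindent
The usual example is $h(w)=\frac\gamma2\|w-w_0\|^2$ with $\ell$ convex. In asymptotic statements, $\beta,\omega,G$ are fixed and $\gamma\to0$.

\subsection{Nesterov Accelerated Gradient}

Let $\Phi$ be $\lambda$-strongly convex and $L$-smooth with minimizer $p$. Put $q=\sqrt{\lambda/L}$ and $\theta=\frac{1-q}{1+q}$. We write $\NAG(\Phi,\lambda,L,y)$ for the iteration
\begin{equation}\label{eq:nag}
v_{-1}=v_0=y,\qquad w_t=v_t+\theta(v_t-v_{t-1}),\qquad v_{t+1}=w_t-\tfrac1L\nabla\Phi(w_t).
\end{equation}
It satisfies $\Phi(v_t)-\Phi(p)\le\frac{\lambda+L}2e^{-qt}\|y-p\|^2$ \citep[Theorem 3.18]{Bub15}. By strong convexity,
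\begin{equation}\label{eq:rate}
\|v_t-p\|\le\sqrt2\,q^{-1}e^{-qt/2}\|y-p\|.
\end{equation}

A \textit{span method} with $T$ gradient calls produces points
\[
y_t\in w_0+\operatorname{span}\{\nabla F(y_s):s<t\},\qquad 0\le t\le T,
\]
and outputs $y_T$ \citep{Nes04}. Its coefficients may be random and may depend on $n$ and on everything it has observed. A \textit{Lur'e optimizer} is a span method whose coefficients are fixed in advance. It is a linear time-varying system in feedback with the gradient.

\subsection{Algorithmic (Uniform) Stability}

\begin{definition}[Uniform Stability]
The \textbf{uniform stability} of an algorithm $A$ is
\[
\epsilon_n=\sup_{S,S',z}\ \mathbb E\,|\ell(A(S),z)-\ell(A(S'),z)|,
\]
where $S,S'$ are samples of size $n$ that differ in one point.
\end{definition}

\noindent
The term $h$ cancels from the generalization gap, and $\epsilon_n$ bounds the expectation of that gap \citep{BE02}. The benchmark is $2G^2/(\gamma n)$. This is the worst-case stability of the exact minimizer, and the bound of \citet{HRS16} for stochastic gradient descent has the same form.

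\citet{CJY18} proved stability bounds for NAG on quadratics, including $O(T^2/n)$ in the convex case, and conjectured that the latter extends to smooth convex losses. \citet{AK21} disproved the conjecture by showing that sensitivity to the data and to the starting point can grow exponentially in $T$. They asked whether another accelerated method is $\mathrm{poly}(T)$-stable.

\citet{AK22}, and \citet{ZYKH23} for perturbed starting points, obtain stable outputs by solving a strongly convex problem to an accuracy below the size of the perturbation. For data perturbations this costs order $\sqrt\kappa\log n$ gradients. The guarantee does not improve for smaller perturbations than the one it was tuned to, and the cost is unbounded as $n\to\infty$. To our knowledge, outside the nearly quadratic case, the best previous cost independent of $n$ was the order $\kappa$ of gradient descent, even for Lipschitz Hessians.

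\subsection{Lyapunov Functions and Nesting}

Two runs of NAG on the same objective differ according to a linear recursion driven by averaged Hessians $H_t$. \citet{LD26} seek a quadratic Lyapunov function that decreases at every step for all $\gamma I\preceq H_t\preceq\beta I$. Section \ref{sec:lower} shows that this asks for too much. We use the function $\mathcal V=\|w-w'\|^2$, but require it to decrease only over a block of steps.

Near a minimizer the Hessian is almost constant, and there NAG does damp perturbations. One could run NAG until it reaches this region and then wait for the accumulated sensitivity to decay. But each of the first $\sqrt\kappa$ steps may multiply the sensitivity by a constant, and removing one such factor takes order $\sqrt\kappa$ steps. This gives no gain over gradient descent.

We remove the sensitivity before it becomes large. The optimizer approaches the minimizer by a small number of accelerated proximal steps, which can create only a small amount of sensitivity. It then runs ordinary NAG to remove that amount. Each proximal step is a better conditioned problem with the same Hessian modulus, and is solved in the same way.

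The accelerated proximal iteration is due to \citet{Gul92} and \citet{LMH15}. Recursion over curvature scales appears, for a different purpose, in \citet{KMS22}. The good behavior of momentum and Chebyshev methods on nearly quadratic problems is also known in several forms \citep{MO20,EVVZ21,PT26}. The new step is to end every subproblem with a damping phase, which turns this local behavior into contraction on an arbitrarily large prescribed ball.

\section{Direct Construction of the Nested Optimizer}

\subsection{NAG with Nearly Constant Hessians}

We begin with a small-gain estimate.

\begin{lemma}\label{lem:gain}
Let $H$ be symmetric with $\lambda I\preceq H\preceq LI$. Let $q,\theta$ be as in \eqref{eq:nag}, and put $\rho=1-q/2$. Suppose that $v_{-1}=v_0$ and, for $0\le s<t$,
\[
w_s=v_s+\theta(v_s-v_{s-1}),\qquad v_{s+1}=w_s-\tfrac1L(H_sw_s+\xi_s),
\]
where $\|H_s-H\|\le\lambda/24$ and $\|\xi_s\|\le\delta$. Then
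\[
\|v_t\|\le3\rho^t\|v_0\|+\frac{8\delta}{7\lambda}.
\]
\end{lemma}

\begin{proof}
Write $v_{s+1}=(I-H/L)w_s+e_s$, so that $\|e_s\|\le\frac{q^2}{24}\|w_s\|+\frac\delta L$. Variation of constants gives
\begin{equation}\label{eq:voc}
v_t=A_tv_0+\sum_{k=0}^{t-1}U_ke_{t-1-k},
\end{equation}
where $A_t$ and $U_k$ are polynomials in $H$.

Fix an eigenvalue $a\in[0,1-q^2]$ of $I-H/L$. Since $4\theta/(1+\theta)^2=1-q^2$, the characteristic polynomial $z^2-a(1+\theta)z+a\theta$ has conjugate roots $z,\bar z$, with $|z|=\sqrt{a\theta}\le1-q$. In this eigendirection, with $U_{-1}=0$,
\[
U_k=\sum_{i=0}^kz^i\bar z^{\,k-i},\qquad
A_t=U_t-a\theta U_{t-1}=\operatorname{Re}(z^t)+\frac{a(1-\theta)}2U_{t-1}.
\]
We have $a(1-\theta)/2\le q(1-q)$. Using also $1-q\le\rho^2$ and $(1+u)e^{-u/2}\le3/2$, we obtain
\[
\|U_k\|\le(k+1)(1-q)^k,\qquad \|A_t\|\le(1+qt)(1-q)^t\le\tfrac32\rho^t.
\]

Put $B=8\delta/(7\lambda)$. The claimed bound holds at times $-1$ and $0$. If it holds before time $t$, then $\|w_s\|\le9\rho^{s-1}\|v_0\|+3B$ for $s<t$. Now
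\[
\sum_{k\ge0}(k+1)(1-q)^k=\frac1{q^2},\qquad
\sum_{k\ge0}(k+1)(1-q)^k\rho^{t-2-k}=\frac{4\rho^t}{q^2}.
\]
Substitution in \eqref{eq:voc} completes the induction:
\[
\|v_t\|\le\tfrac32\rho^t\|v_0\|+\tfrac32\rho^t\|v_0\|+\frac B8+\frac\delta\lambda=3\rho^t\|v_0\|+B.\qedhere
\]
\end{proof}

We measure sensitivity by derivatives. A \textit{variation of size $\delta$} of a pair $(\Phi,y)$ is a family $(\Phi_\tau,y_\tau)$, equal to $(\Phi,y)$ at $\tau=\tau_0$, with two properties:
\begin{enumerate}
\item $y_\tau$ and $\nabla\Phi_\tau(x)$ are $C^1$ in $(\tau,x)$;
\item at $\tau=\tau_0$, $\|\partial_\tau\nabla\Phi_\tau(x)\|\le\delta$ for all $x$.
\end{enumerate}
A dot denotes the derivative in $\tau$ at $\tau_0$. Every iterate of a Lur'e optimizer is $C^1$ along a variation.

\begin{corollary}[Local Damping]\label{cor:local}
Let $\Phi$ be $C^2$ with $\lambda I\preceq\nabla^2\Phi\preceq LI$ and minimizer $p$. Suppose that $\|\nabla^2\Phi(x)-\nabla^2\Phi(p)\|\le\lambda/24$ whenever $\|x-p\|\le9\|y-p\|$. Then, for every variation of size $\delta$, the iterates of $\NAG(\Phi,\lambda,L,y)$ satisfy
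\[
\|v_t-p\|\le3\rho^t\|y-p\|,\qquad \|\dot v_t\|\le3\rho^t\|\dot y\|+\frac{8\delta}{7\lambda}.
\]
\end{corollary}

\begin{proof}
Take $H=\nabla^2\Phi(p)$. The errors $v_t-p$ obey the recursion of Lemma \ref{lem:gain} with $\xi_s=0$ and $H_s=\int_0^1\nabla^2\Phi(p+u(w_s-p))\,du$. If the first bound holds up to time $t$, then $\|w_s-p\|\le9\|y-p\|$ for $s\le t$. The lemma then gives the bound at time $t+1$.

Thus every query point lies in the stated ball. Differentiating \eqref{eq:nag} gives the same recursion for $\dot v_t$, with $H_s=\nabla^2\Phi(w_s)$ and $\xi_s=(\partial_\tau\nabla\Phi_\tau)(w_s)$. The lemma gives the second bound.
\end{proof}

\subsection{The Recursion}

The optimizer uses continuity of the Hessian at a single scale. Fix radii $R,r>0$ with $\Lambda:=\log(R/r)\ge3$, and consider objectives for which
\begin{equation}\label{eq:H}
\|\nabla^2F(x)-\nabla^2F(y)\|\le\gamma/24\qquad\text{whenever }\|x-y\|\le r.
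\end{equation}
Let $\nu=\min\{\kappa,R/r\}$. For an integer depth $1\le J\le\Lambda$, set
\[
K=9\nu^{1/(2J)},\qquad N=\lfloor10K\Lambda\rfloor,\qquad \eta=10^{-N}.
\]
The parameters at level $j=0,\dots,J$ are
\begin{gather*}
\lambda_j=K^{2j}\gamma,\qquad L_j=\beta-\gamma+\lambda_j,\qquad \sigma_j=(K^2-1)\lambda_j,\\
R_j=2\cdot3^jR,\qquad s_j=\big\lceil10N\sqrt{L_j/\lambda_j}\,\big\rceil.
\end{gather*}
We have $N\ge9.2K\Lambda$ and $\log(18KR_J/r)\le\log324+\frac\Lambda2+J\log3+\Lambda\le4.6\Lambda$. Therefore
\begin{equation}\label{eq:params}
2Ke^{-N/(2K)}\le\frac r{9R_J},\qquad
3\Big(1-\tfrac12\sqrt{\lambda_j/L_j}\Big)^{s_j}\le3e^{-5N}\le40^{-N}.
\end{equation}

\begin{algorithm}[H]
\caption{Nested NAG, $\Nest_j(\Phi,y)$}
\begin{algorithmic}
\If{$j<J$}\Comment{Approach phase}
  \State $v_{-1}=v_0=y$
  \For{$t=0,\dots,N-1$}
    \State $w_t=v_t+\frac{K-1}{K+1}(v_t-v_{t-1})$
    \State $v_{t+1}=\Nest_{j+1}\big(\Phi+\frac{\sigma_j}2\|\cdot-w_t\|^2,\ w_t\big)$
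  \EndFor
  \State $y\gets v_N$
\EndIf
\State \Return the $v$-iterate after $s_j$ steps of $\NAG(\Phi,\lambda_j,L_j,y)$\Comment{Damping phase}
\end{algorithmic}
\end{algorithm}

A gradient of any subproblem costs one gradient of the original objective. All coefficients and loop lengths are fixed, so $\Nest_0$ is a Lur'e optimizer.

\begin{theorem}[Accuracy and Sensitivity at Every Level]\label{thm:level}
Let $\Phi$ be $C^2$, satisfy \eqref{eq:H} and $\lambda_jI\preceq\nabla^2\Phi\preceq L_jI$, and have minimizer $p$. Let $\|y-p\|\le R_j$ and $u=\Nest_j(\Phi,y)$. Then, for every variation of size $\delta$,
\[
\|u-p\|\le\eta\|y-p\|,\qquad \|\dot u\|\le\eta\|\dot y\|+\frac{5\delta}{4\lambda_j}.
\]
\end{theorem}

\begin{proof}
We use downward induction on $j$. Put $D=\|y-p\|$.

\medskip\noindent
\fbox{$j=J$} Any two Hessians of $\Phi$ differ by at most $\beta$. Applying \eqref{eq:H} repeatedly along a segment shows that, for $\|x-p\|\le9R_J$,
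\[
\|\nabla^2\Phi(x)-\nabla^2\Phi(p)\|\le\min\Big\{\beta,\ \Big\lceil\frac{9R_J}r\Big\rceil\frac\gamma{24}\Big\}\le\frac{81^J\nu\gamma}{24}=\frac{\lambda_J}{24}.
\]
Corollary \ref{cor:local} and \eqref{eq:params} give both claims.

\medskip\noindent
\fbox{$j<J$} We first describe the approach phase with exact subproblem solutions. Write $\sigma=\sigma_j$, and let $E(w)$ and $\Pi(w)$ be the minimum and the minimizer of $\Phi+\frac\sigma2\|\cdot-w\|^2$. We use the following standard properties of the Moreau envelope $E$. It has minimizer $p$, is $\sigma$-smooth, and is strongly convex with constant $\lambda_j\sigma/(\lambda_j+\sigma)=\sigma/K^2$. Moreover, $\Pi=I-\nabla E/\sigma$, and both $\Pi$ and $I-\Pi$ are nonexpansive.

The exact iterates $\bar v_t,\bar w_t$ are therefore those of $\NAG(E,\sigma/K^2,\sigma,y)$. By \eqref{eq:rate},
\begin{equation}\label{eq:exact}
\|\bar v_N-p\|\le\sqrt2Ke^{-N/(2K)}D.
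\end{equation}
Smoothness and convexity of $E$ give
\[
E(\bar v_{t+1})+\tfrac\sigma2\|\bar v_{t+1}-\bar v_t\|^2\le E(\bar v_t)+\tfrac\sigma2\|\bar w_t-\bar v_t\|^2\le E(\bar v_t)+\tfrac\sigma2\|\bar v_t-\bar v_{t-1}\|^2.
\]
Since $E(y)-E(p)\le\frac\sigma2D^2$, we get $\|\bar v_{t+1}-\bar v_t\|\le D$. Hence $\|\bar w_t-\Pi(\bar w_t)\|\le2D$ for all $t$.

Next we compare the actual iterates with the exact ones. Let $e_t=\max_{s\le t}\|v_s-\bar v_s\|$. We claim that
\begin{equation}\label{eq:err}
e_t\le\tfrac32(3^t-1)\eta D\le2^{-N}D\qquad(0\le t\le N).
\end{equation}
This holds at $t=0$. If it holds at some $t<N$, then $\|w_t-\bar w_t\|\le3e_t\le D$, and so
\[
\|w_t-\Pi(w_t)\|\le3D\le R_{j+1}.
\]
The subproblem satisfies \eqref{eq:H}, and its Hessian lies between $\lambda_{j+1}I$ and $L_{j+1}I$. The theorem at level $j+1$ thus applies to this call. It gives $e_{t+1}\le3e_t+3\eta D$, which proves \eqref{eq:err}. Combining \eqref{eq:params}, \eqref{eq:exact} and \eqref{eq:err} yields
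\begin{equation}\label{eq:inside}
\|v_N-p\|\le2Ke^{-N/(2K)}D\le\frac{rD}{9R_J}\le\frac{\min\{r,D\}}9.
\end{equation}

We now bound the sensitivity created by the approach phase. The variation induced on the $t$-th subproblem has size $\delta+\sigma\|\dot w_t\|$. The theorem at level $j+1$ gives
\[
\|\dot v_{t+1}\|\le\eta\|\dot w_t\|+\frac{5(\delta+\sigma\|\dot w_t\|)}{4\lambda_{j+1}}\le\frac43\|\dot w_t\|+\frac\delta{\lambda_j}.
\]
Since $\|\dot w_t\|\le3\max_{s\le t}\|\dot v_s\|$, the quantity $\max_{s\le t}\|\dot v_s\|+\delta/\lambda_j$ grows by a factor of at most $4$ per step. Thus
\[
\|\dot v_N\|\le4^N\big(\|\dot y\|+\delta/\lambda_j\big).
\]

By \eqref{eq:inside}, \eqref{eq:H} and $\gamma\le\lambda_j$, Corollary \ref{cor:local} applies to the damping phase. With \eqref{eq:params}, it gives $\|u-p\|\le40^{-N}D\le\eta D$ and
\begin{equation}\label{eq:damp}
\|\dot u\|\le40^{-N}4^N\Big(\|\dot y\|+\frac\delta{\lambda_j}\Big)+\frac{8\delta}{7\lambda_j}\le\eta\|\dot y\|+\frac{5\delta}{4\lambda_j}.
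\end{equation}
This completes the induction.
\end{proof}

\noindent
\textbf{Remark} The constant $5/4$ is the same at every level. The damping phase resets it, however large the sensitivity became during the approach phase.

\section{Uniform Stability via the Constructed Contraction}

Let $A_t(F,w_0)$ be the output of $\Nest_0(F,w_0)$ when its outermost damping phase runs for $t\ge0$ additional steps. These are ordinary NAG steps on $F$.

\begin{theorem}[Nearly Accelerated Contraction]\label{thm:main}
Let $\Lambda=\log(R/r)\ge3$ and $\nu=\min\{\kappa,R/r\}$. For a suitable depth $J$, the Lur'e optimizer $A_t$ uses $T_0+t$ gradients, where
\begin{equation}\label{eq:cost}
T_0\le23\sqrt\kappa\,(90\Lambda)^2\exp\sqrt{2\log\nu\,\log(90\Lambda)},
\end{equation}
and has the following property. Let $F,F'$ be $C^2$ functions satisfying \eqref{eq:H}, with Hessians between $\gamma I$ and $\beta I$ and minimizers $p,p'$. Let $\|w_0-p\|\le R$ and $\|w_0'-p'\|\le R$. Then, with $\eta_t=\frac1{100}\big(1-\frac1{2\sqrt\kappa}\big)^t$,
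\begin{align}
\|A_t(F,w_0)-p\|&\le\eta_t\|w_0-p\|,\label{eq:acc}\\
\|A_t(F,w_0)-A_t(F',w_0')\|&\le\eta_t\|w_0-w_0'\|+\frac5{4\gamma}\sup_x\|\nabla F(x)-\nabla F'(x)\|.\label{eq:lip}
\end{align}
\end{theorem}

\begin{proof}
There are $N^j$ calls at level $j$, so $T_0=\sum_{j=0}^JN^js_j$. Since $(K/9)^j\le\sqrt\kappa$,
\[
s_j\le11N\big(1+\sqrt\kappa K^{-j}\big)\le22N\sqrt\kappa\,(9/K)^j.
\]
Together with $9N/K\le90\Lambda$, this gives
\[
T_0\le22N\sqrt\kappa\sum_{j=0}^J(90\Lambda)^j\le23\sqrt\kappa\,\nu^{1/(2J)}(90\Lambda)^{J+1}.
\]
Choose $J=1+\big\lfloor\sqrt{\log\nu/(2\log(90\Lambda))}\big\rfloor$. Then $J\le1+\sqrt\Lambda\le\Lambda$, and \eqref{eq:cost} follows.

The additional steps multiply the factor $40^{-N}$ in the last paragraph of the proof of Theorem \ref{thm:level} by $(1-\frac1{2\sqrt\kappa})^t$. Since $\eta\le\frac1{100}$, that theorem holds for $A_t$, with radius $R_0=2R$ and with $\eta_t$ in place of $\eta$. This proves \eqref{eq:acc}. For \eqref{eq:lip}, let $\delta=\sup_x\|\nabla F(x)-\nabla F'(x)\|$ and consider two cases.

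\medskip\noindent
\fbox{$\delta\le2\gamma R$} For $\tau\in[0,1]$, put $F_\tau=(1-\tau)F+\tau F'$ and $y_\tau=(1-\tau)w_0+\tau w_0'$. Each $F_\tau$ satisfies the same Hessian conditions as $F$. By strong convexity, its minimizer $p_\tau$ lies within $\tau\delta/\gamma$ of $p$ and within $(1-\tau)\delta/\gamma$ of $p'$. Therefore
\[
\|y_\tau-p_\tau\|\le R+2\tau(1-\tau)\delta/\gamma\le2R.
\]
Theorem \ref{thm:level} bounds $\|\frac d{d\tau}A_t(F_\tau,y_\tau)\|$ by the right side of \eqref{eq:lip}. Integration over $[0,1]$ proves the claim.

\medskip\noindent
\fbox{$\delta>2\gamma R$} By \eqref{eq:acc}, the outputs differ by at most $\|p-p'\|+2\eta_tR\le(1+\eta_t)\delta/\gamma$.
\end{proof}

\noindent
\textbf{Remark} Taking $F=F'$ shows that $A_t(F,\cdot)$ maps the ball of radius $R$ around $p$ into itself and multiplies $\mathcal V=\|w-w'\|^2$ by at most $\eta_t^2$. This holds even if the Hessian ranges over the entire sector $[\gamma I,\beta I]$ inside the ball.

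\begin{theorem}[Uniform Stability of Nested NAG]\label{thm:stab}
Take $R=2G/\gamma$, and let $r$ be the largest radius with $r\le e^{-3}R$ and $\omega(r)\le\gamma/24$. On every learning problem with parameters $(\gamma,\beta,\omega,G)$, and for all $t\ge0$ and $n\ge1$, the output $A_t(F_S,w_0)$ is within $\eta_tR$ of the minimizer of $F_S$, and
\[
\epsilon_n\le\frac{5G^2}{2\gamma n}.
\]
The optimizer does not depend on $n$ or $d$. If $\omega$ satisfies \eqref{eq:star}, then $T_0\le\kappa^{1/2+o(1)}$. If $\omega$ is H\"older, then $T_0\le\sqrt\kappa\,\exp\big(O(\sqrt{\log\kappa\log\log\kappa})\big)$.
\end{theorem}

\begin{proof}
Every $F_S$ belongs to $\mathcal F(\gamma,\beta,\omega)$ and so satisfies \eqref{eq:H}. Since $\|\nabla F_S(w_0)\|\le2G$, its minimizer is within $R$ of $w_0$. For neighboring samples, $\|\nabla F_S-\nabla F_{S'}\|\le2G/n$ everywhere. The accuracy and stability bounds follow from \eqref{eq:acc}, \eqref{eq:lip} and the $G$-Lipschitz property of $\ell$.

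Under \eqref{eq:star}, $\log(1/r)=O(\kappa^{1/p})$ for every fixed $p$. Hence $\log\Lambda=o(\log\kappa)$. For a H\"older modulus, $\Lambda=O(\log\kappa)$. Substitute these bounds and $\nu\le\kappa$ into \eqref{eq:cost}.
\end{proof}

\begin{corollary}[Smooth Convex Losses]\label{cor:convex}
Fix $\beta,G,D>0$ and a modulus satisfying \eqref{eq:star}. Let the losses $f(\cdot,z)=\ell(\cdot,z)\in\mathcal F(0,\beta,\omega)$ be $G$-Lipschitz. As $\varepsilon\to0$, there are Lur'e optimizers $A$, independent of $n$ and using $T\le\varepsilon^{-1/2-o(1)}$ gradients, such that
\[
F_S(A(S))\le\min_{\|w-w_0\|\le D}F_S(w)+\varepsilon,\qquad
\epsilon_n\le\frac{5G^2D^2}{2\varepsilon n}\le\frac{5G^2T^2}{2\beta n}
\]
for all $S$ and $n$. The output is also a $1.26$-Lipschitz function of $w_0$.
\end{corollary}

\begin{proof}
Put $\gamma=\varepsilon/D^2$. Apply Theorem \ref{thm:stab} with $h(w)=\frac\gamma2\|w-w_0\|^2$ and smoothness $\beta+\gamma$. The regularized minimizer $p$ satisfies $F_S(p)\le F_S(w)+\varepsilon/2$ whenever $\|w-w_0\|\le D$. After $t=O(\sqrt\kappa\log\kappa)$ additional steps, the output is within $\varepsilon/(2G)$ of $p$. This proves the accuracy bound and the first stability bound. The second uses $T\ge s_0\ge\sqrt{\beta/\gamma}$.

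Replacing $w_0$ by $w_0'$ changes the regularized gradient by $\gamma(w_0-w_0')$. By \eqref{eq:lip}, the output moves by at most $(\frac1{100}+\frac54)\|w_0-w_0'\|$.
\end{proof}

\noindent
\textbf{Remark} The bound $O(T^2/n)$ is the one that \citet{CJY18} conjectured for NAG. Under \eqref{eq:star}, Corollary \ref{cor:convex} answers the question of \citet{AK21} for both of their stability notions and for perturbations of every size, at a loss of $T^{o(1)}$ in the convergence rate.

\section{Necessity of the Continuity Condition}\label{sec:lower}

We now show that \eqref{eq:star} cannot be weakened. The hard objective has two nearby Krylov subspaces. A small linear perturbation moves every span method from the first to the second. Across the gap between them, a rapidly rotating symmetric Hessian acts like a matrix with complex eigenvalues in a small disk. Stability then requires the residual polynomial of the method to be bounded on that disk.

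The Krylov argument is classical \citep{Nes04}, as is the different cost of disks and intervals in the stability theory of Runge--Kutta methods \citep{JN78}. Planar constructions were used by \citet{SZ20} against contractivity of such methods and by \citet{GTD23} against heavy-ball acceleration. Our construction must also keep the rapidly varying part of the Hessian small, so that it respects a given modulus.

Throughout this section, the real numbers $g,m$ and the integer $T\ge1$ satisfy
\begin{equation}\label{eq:range}
0<g\le\tfrac13,\qquad \log(1/g)\le m\le1/g,\qquad X:=\frac{\sqrt{m/g}}T\ge108.
\end{equation}
In particular, $T\le1/(108g)$. Let $\mathcal D=\{z\in\mathbb C:|z-g-mg|\le mg\}$. The following lemma is proved in Appendix \ref{app:poly}.

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial of degree at most $T$.
\begin{enumerate}
\item[(a)] For all $z\in\mathbb C$, $|P(z)|\le e^{3T\sqrt{|z-g|}}\max_{[g,1]}|P|$.
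\item[(b)] If $P(-g)=1$ and $\max_{[g,1]}|P|\le\frac12$, then $\max_{\mathcal D}|P|\ge\frac12e^{X/324}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[A Hard Pair of Objectives]\label{thm:pair}
There is an absolute constant $C_0$ with the following property. Assume \eqref{eq:range}, and let $0<\tau\le e^{-C_0m}$ and $d=4(T+1)$. There are $F\in C^\infty(\R^d)$ and $u\in\R^d$, with $\|u\|\le4\tau$, such that:
\begin{enumerate}
\item[(a)] $gI\preceq\nabla^2F\preceq C_0I$ and $\|\nabla F(0)\|\le3$. Moreover, if $\|w-w'\|=s$, then
\[
\|\nabla^2F(w)-\nabla^2F(w')\|\le C_0\min\{1,s\}+C_0\,mg\min\{1,e^{C_0m}s\}.
\]
\item[(b)] Let $w,w'$ be outputs of span methods with $T$ calls, started at $0$, on $F$ and $F'=F-\langle u,\cdot\rangle$ respectively. If $w'$ is within $\sqrt g$ of the minimizer of $F'$, then
\[
\|w-w'\|\ge\tau g\,e^{X/324}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The letter $C$ denotes absolute constants that may change from line to line, and $C_0$ is chosen last. Since $m\ge1$ and $1/g\le e^m$, constants and fixed powers of $1/g$ are at most $e^{Cm}$. On any Euclidean space, $\chi$ denotes a smooth radial cutoff with a fixed profile and values in $[0,1]$. It equals $1$ on $\|y\|\le1$ and $0$ on $\|y\|\ge\sqrt2$.

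\medskip\noindent
\textit{Step 1: The Krylov spaces.} Put $M=T+1\le1/(54g)$. Let $Q$ be the diagonal matrix of the Chebyshev nodes
\[
\mu_k=\frac{1+g}2-\frac{1-g}2\cos\frac{(2k-1)\pi}{2M},\qquad k=1,\dots,M.
\]
Discrete orthogonality of the Chebyshev polynomials and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:nodes}
\max_{[g,1]}|P|\le\sqrt{2M}\Big(\frac1M\sum_kP(\mu_k)^2\Big)^{1/2}
\end{equation}
for real polynomials of degree at most $T$.

Set $x^*=2M^{-1/2}(1,\dots,1)$ and $b=(Q+gI)x^*$. Then $\|b\|\le3$ and $\frac12\langle x^*,Qx^*\rangle=1+g$. Every $x\in\R^M$ equals $p_x(Q)b$ for a unique real polynomial $p_x$ of degree at most $T$. Let $V_t=\{x:\deg p_x<t\}$, with $V_0=\{0\}$.

\medskip\noindent
\textit{Step 2: The transverse directions.} Let $\zeta_1,\dots,\zeta_M$ be equally spaced on $\partial\mathcal D$. Regard $W=\mathbb C^M\oplus\R^M$ as a real Euclidean space, and define the linear map
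\[
\Omega x=\Big(M^{-1/2}\big(p_x(\zeta_k)\big)_{k=1}^M,\ x\Big)\in W.
\]
The root mean square of the values $p_x(\mu_k)$ is at most $\|x\|/(4g)$. Hence \eqref{eq:nodes}, Lemma \ref{lem:poly}(a) and Parseval's identity on $\partial\mathcal D$ yield
\begin{equation}\label{eq:Omega}
\|x\|\le\|\Omega x\|\le e^{Cm}\|x\|,\qquad \max_{\mathcal D}|p_x|\le\sqrt M\|\Omega x\|,\qquad \|\Omega b\|\le4.
\end{equation}
On $W$, define
\[
Z=\operatorname{diag}(\zeta_k-\tfrac g2)\oplus\tfrac g2I,\qquad Q_W=\tfrac g2I\oplus(Q-\tfrac g2I).
\]
The operator $Q_W$ is symmetric, with $\frac g2I\preceq Q_W\preceq I$. For $x\in V_T$ we have $p_{Qx}(z)=zp_x(z)$, so
\begin{equation}\label{eq:inter}
\Omega Qx=(Q_W+Z)\Omega x\qquad(x\in V_T).
\end{equation}
The diagonal entries of $Z$ have real part at least $g/2$ and lie in the disk with diameter $[0,3mg]$. Thus $\langle Zv,v\rangle\ge\frac g2\|v\|^2$ and $\|Zv\|^2\le3mg\langle Zv,v\rangle$. For $x\ne0$, put
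\[
a(x)=\frac{Z\Omega x}{\sqrt{\langle Z\Omega x,\Omega x\rangle}}.
\]
Then $\|a(x)\|^2\le3mg\le3$ and $a(x)a(x)^\top\Omega x=Z\Omega x$. The map $a$ is homogeneous of degree zero. By \eqref{eq:Omega} and the chain rule, its first three derivatives are at most $e^{Cm}$ on the unit sphere.

\medskip\noindent
\textit{Step 3: A function with the required transverse Hessian.} Let $\varphi(s)=\sqrt{1+s^2}-1$ and $\Gamma(a,y)=\chi(y/Y)\varphi(\langle a,y\rangle)$. We have $|\varphi(s)|\le|s|$, $|\varphi'|\le1$ and $0\le\varphi''\le1$. For $\|a\|\le2$, the Hessian of $\Gamma$ in $y$ therefore differs from $\chi\varphi''aa^\top$ by at most $C/Y$. Choose $Y$ of order $1/g$ so that this error is at most $g/8$.

Define $\widetilde\Gamma(x,y)=\|x\|^2\Gamma(a(x),y/\|x\|)$, with value $0$ at $x=0$. This function is homogeneous of degree two, supported in $\|y\|\le\sqrt2Y\|x\|$, and smooth away from the origin. Its second derivatives are at most $e^{Cm}$, and its third derivatives are at most $e^{Cm}/\|x\|$.

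For $w=(x,y)\in\R^M\oplus W=\R^d$, put $\Psi(w)=\varsigma^2\widetilde\Gamma(x,y/\varsigma)$. This rescaling preserves the bounds on the $yy$ block of the Hessian. It multiplies the $xy$ and $xx$ blocks by $\varsigma$ and $\varsigma^2$. Choose $\varsigma=e^{-Cm}$ so small that these blocks together have norm at most $g/8$, and that $2\varsigma Y\le1$. Then, away from the origin,
\begin{equation}\label{eq:Psi}
-\tfrac g4I\preceq\nabla^2\Psi\preceq4mgI,\qquad \|\nabla^3\Psi(w)\|\le e^{Cm}/\|w\|.
\end{equation}
At $(x,0)\ne0$, the value and gradient of $\Psi$ vanish, and its Hessian is $0\oplus a(x)a(x)^\top$.

Let $\mathcal Q=Q\oplus Q_W$ and $\Theta(w)=\frac12\langle w,\mathcal Qw\rangle+\Psi(w)$. From now on, identify $x\in\R^M$ with $(x,0)$. Define the skew-symmetric map $\mathcal A(x,y)=(-\Omega^\top y,\Omega x)$. By \eqref{eq:inter},
\begin{equation}\label{eq:equiv}
\nabla\Theta(x)=(Qx,0),\qquad \nabla^2\Theta(x)\mathcal Ax=\mathcal A\nabla\Theta(x)\qquad(x\in V_T\setminus\{0\}).
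\end{equation}

\medskip\noindent
\textit{Step 4: Gluing in a rotated copy.} Let $O_\tau=e^{\tau\mathcal A}$, an orthogonal map. Since $\tau\|\Omega\|\le1$, Taylor's formula gives $\|O_{\pm\tau}x-(x,\pm\tau\Omega x)\|\le\frac\tau2\|\Omega x\|$. Hence
\begin{equation}\label{eq:angle}
\operatorname{dist}(O_{\pm\tau}x,\R^M)\ge\tfrac\tau2\|\Omega x\|\ge\tfrac\tau2\|x\|\qquad(x\in\R^M).
\end{equation}

Consider $\Delta(s,w)=\Theta(O_s^{-1}w)-\Theta(w)$ and $k(w)=\langle\nabla\Theta(w),\mathcal Aw\rangle$. We have
\[
\Delta(0,\cdot)=0,\qquad \partial_s\Delta(s,w)=-k(O_s^{-1}w),\qquad \nabla k(w)=\nabla^2\Theta(w)\mathcal Aw-\mathcal A\nabla\Theta(w).
\]
By \eqref{eq:equiv}, both $k$ and $\nabla k$ vanish on $V_T\setminus\{0\}$. Thus all derivatives of $\Delta$ of order at most two vanish at $(0,x)$ for $x\in V_T\setminus\{0\}$. Its third derivatives are at most $e^{Cm}$ on $\frac12\le\|w\|\le2$.

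Let $\Pi_\tau$ be the orthogonal projection onto $(O_\tau V_T)^\perp$, and put
\[
\chi_\tau(w)=\chi\Big(\frac{4\Pi_\tau w}{\tau\|w\|}\Big),\qquad
\Theta_\tau(w)=\Theta(w)+\chi_\tau(w)\Delta(\tau,w),\qquad \Theta_\tau(0)=0.
\]
Near $O_\tau V_T\setminus\{0\}$ we have $\Theta_\tau=\Theta\circ O_\tau^{-1}$. By \eqref{eq:angle}, the argument of $\chi$ has norm at least $2$ on $\R^M\setminus\{0\}$, so $\Theta_\tau=\Theta$ near that set.

A unit vector $w$ in the support of $\chi_\tau$ is within $e^{Cm}\tau$ of $V_T$. Taylor's theorem and the chain rule give, at such $w$,
\[
\|\nabla_w^j\Delta(\tau,w)\|\le e^{Cm}\tau^{3-j},\qquad \|\nabla^j\chi_\tau(w)\|\le C\tau^{-j}\qquad(0\le j\le3).
\]
By the product rule and homogeneity, the correction $\chi_\tau\Delta$ has Hessian of norm at most $e^{Cm}\tau\le g/4$ and third derivative at most $e^{Cm}/\|w\|$. Combining this with \eqref{eq:Psi}, we may write $\nabla^2\Theta_\tau=\mathcal Q+B$, where
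\begin{equation}\label{eq:B}
-\tfrac g2I\preceq B(w)\preceq5mgI,\qquad \|\nabla B(w)\|\le e^{Cm}/\|w\|.
\end{equation}
In particular, $0\preceq\nabla^2\Theta_\tau\preceq6I$. Euler's identities for homogeneous functions of degree two now give $0\le\Theta_\tau(w)\le3\|w\|^2$ and $\|\nabla\Theta_\tau\|^2\le12\Theta_\tau$.

\medskip\noindent
\textit{Step 5: The objectives.} Fix a smooth convex $\psi$ with $\psi'=0$ on $(-\infty,\frac12]$ and $\psi'=1$ on $[1,\infty)$. Define
\[
F(w)=\psi(\Theta_\tau(w))+\tfrac g2\|w\|^2-\langle b,w\rangle,\qquad u=O_\tau b-b.
\]
The first term is constant on $\|w\|^2\le1/6$, so $F$ is smooth and $\nabla F(0)=-b$. Also, $\|u\|\le\tau\|\Omega b\|\le4\tau$. The Hessian is
\[
\nabla^2F=gI+\big[\psi'(\Theta_\tau)\mathcal Q+\psi''(\Theta_\tau)\nabla\Theta_\tau\nabla\Theta_\tau^\top\big]+\psi'(\Theta_\tau)B\ \succeq\ gI.
\]
The bracket is bounded by $C$ and is $C$-Lipschitz, because $\|\nabla\Theta_\tau\|^2\le12$ wherever $\psi''$ or $\psi'''$ is nonzero. By \eqref{eq:B}, the last term is bounded by $5mg$ and is $e^{Cm}$-Lipschitz. This proves (a).

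\medskip\noindent
\textit{Step 6: The outputs.} By Step 4,
\begin{align*}
\nabla F(x)&=\psi'\big(\tfrac12\langle x,Qx\rangle\big)Qx+gx-b&&(x\in\R^M),\\
\nabla F'(O_\tau x)&=O_\tau\nabla F(x)&&(x\in V_T).
\end{align*}
Thus $x^*$ minimizes $F$. By induction on $t\le T$, the $t$-th point of a span method lies in $V_t$ on $F$, and in $O_\tau V_t$ on $F'$. So $w\in\R^M$, and $w'=O_\tau x$ for some $x\in V_T$.

The minimizer of $F'$ is within $4\tau/g$ of $x^*$. The accuracy assumption therefore gives
\[
\|x-x^*\|=\|w'-O_\tau x^*\|\le\sqrt g+4\tau/g+2\tau\|\Omega\|\le2\sqrt g.
\]
Let $P(z)=1-(z+g)p_x(z)$. Then $\deg P\le T$, $P(-g)=1$ and $x^*-x=P(Q)x^*$. By \eqref{eq:nodes}, $\max_{[g,1]}|P|\le\sqrt{2Mg}\le\frac12$.

We have $|z+g|\le3$ on $\mathcal D$, and $\|\Omega x\|\ge\|x\|\ge1$. Lemma \ref{lem:poly}(b) and \eqref{eq:Omega} yield
\[
\tfrac12e^{X/324}\le\max_{\mathcal D}|P|\le1+3\sqrt M\|\Omega x\|\le4\sqrt M\|\Omega x\|.
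\]
Finally, \eqref{eq:angle} gives
\[
\|w-w'\|\ge\tfrac\tau2\|\Omega x\|\ge\frac{\tau e^{X/324}}{16\sqrt M}\ge\tau g\,e^{X/324}.\qedhere
\]
\end{proof}

Call a method \textit{accurate} if, on every learning problem with the given parameters and on every sample, its output is within $1/\kappa$ of the empirical minimizer.

\begin{theorem}[Exact Condition for Stable Acceleration]\label{thm:iff}
Fix $\beta,G>0$ and a modulus $\omega$.
\begin{enumerate}
\item[(i)] If \eqref{eq:star} holds, there are accurate Lur'e optimizers, independent of $n$, that use at most $\kappa^{1/2+o(1)}$ gradients and satisfy $\epsilon_n\le5G^2/(2\gamma n)$ for all $n$.
\item[(ii)] If \eqref{eq:star} fails, there are $\alpha>0$ and arbitrarily large $\kappa$ with the following property. For every sufficiently large $n$, there is a learning problem on which every accurate span method using at most $\kappa^{1/2+\alpha}$ gradients has
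\[
\epsilon_n\ge\frac{\exp(\kappa^\alpha)}n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{thm:stab} with $t=O(\sqrt\kappa\log\kappa)$.

For (ii), failure of \eqref{eq:star} provides $p\ge1$ and arbitrarily small $s_*$ with $\omega(s_*)\ge\log^{-p}(1/s_*)$. Define $m$ by $s_*=e^{-C_0m}$, and put $g=m^{-(p+2)}$. For large $m$, we have $mg\le\omega(s_*)$. Concavity of $\omega$ gives
\[
\min\{1,s\}\le\omega(s)/\omega(1),\qquad mg\min\{1,s/s_*\}\le\omega(s).
\]
Hence there is a constant $c_0>0$, depending only on $\beta,G,\omega$, such that any $F$ from Theorem \ref{thm:pair} satisfies $c_0F\in\mathcal F(c_0g,\beta,\omega)$ and $\|c_0\nabla F(0)\|\le G$.

Set $\gamma=c_0g$, $\alpha=\frac1{6(p+2)}$ and $T=\lfloor\kappa^{1/2+\alpha}\rfloor$. Then $\kappa^\alpha$ has order $m^{1/6}$, while $X$ has order $m^{1/3}$. So \eqref{eq:range} holds for large $m$.

Let $n$ be so large that $\tau=G/(4c_0n)\le e^{-C_0m}$, and take $F,u$ from Theorem \ref{thm:pair}. Consider the learning problem
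\[
w_0=0,\qquad h=c_0F,\qquad \ell(w,z)=-\langle z,w\rangle\quad(\|z\|\le G).
\]
The neighboring samples $S=(0,\dots,0)$ and $S'=(nc_0u,0,\dots,0)$ have empirical risks $c_0F$ and $c_0F'$. For large $m$ we have $1/\kappa\le\sqrt g$. The two outputs of an accurate span method are then always at least $\tau ge^{X/324}$ apart.

Some coordinate of their difference has expected absolute value at least $1/d$ times this distance, and $d\le1/g$. Testing at $G$ times that coordinate vector gives, for large $m$,
\[
\epsilon_n\ge\frac{G^2g^2}{4c_0n}\,e^{X/324}\ge\frac{\exp(\kappa^\alpha)}n.\qedhere
\]
\end{proof}

\noindent
\textbf{Remark} A sector IQC records only $\gamma I\preceq H_t\preceq\beta I$, so it admits the objectives of Theorem \ref{thm:pair} with $m=1/g$. On these, NAG has sensitivity $\exp(\Omega(\sqrt\kappa/\log\kappa))$ after some number of steps of order $\sqrt\kappa\log\kappa$. A quadratic Lyapunov function that is nonincreasing for the entire sector, with condition number polynomial in $\kappa$, would bound this sensitivity by a polynomial. For large $\kappa$, no such function can supply the contraction inequality used by \citet{LD26}.

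\section{Discussion}

The contraction argument for uniform stability extends to nearly accelerated optimization once the Hessian satisfies \eqref{eq:star}. Nested NAG contracts a prescribed ball, is Lipschitz in the objective, and is within a factor $5/4$ of the worst-case stability of exact ERM for every sample size. Its cost has exponent $1/2$ in $\kappa$, which cannot be improved even on quadratics \citep{Nes04}. For span methods, \eqref{eq:star} is also necessary for this stability at this exponent, uniformly in $n$.

The constants in \eqref{eq:cost} are large, and we do not claim that the optimizer is practical in its present form. For one known sample size, the method of \citet{AK22} has the smaller cost bound unless $\log n$ exceeds our subpolynomial overhead. Our gain is a cost independent of $n$ and a bound for arbitrarily small perturbations, which also controls derivatives taken through the optimizer. Consistently with their result, our lower bound uses very large $n$.

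Three questions remain open. We do not know whether the overhead $\exp(O(\sqrt{\log\kappa\log\log\kappa}))$ for Lipschitz Hessians can be made polylogarithmic. We have not extended the necessity of \eqref{eq:star} to methods that leave the span of their gradients. Finally, the damping phase uses the same objective at every step, and the single-sample updates considered by \citet{LD26} would require a different mechanism.

\appendix
\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

\begin{proof}
(a) Write $1-2(z-g)/(1-g)=\cosh s$. Bernstein's lemma for an interval \citep{Ran95} states that $|P(z)|\le e^{T|\operatorname{Re}s|}\max_{[g,1]}|P|$. Since $\cosh s-1=2\sinh^2(s/2)$ and $|\sinh(s/2)|\ge|\operatorname{Re}s|/2$,
\[
|\operatorname{Re}s|\le2\sqrt{|z-g|/(1-g)}\le3\sqrt{|z-g|}.
\]

(b) The function $U=\log(2|P|)$ is subharmonic. It is nonpositive on $[g,1]$, and $U(-g)=\log2$. By (a), $U(z)\le3T\sqrt{|z-g|}$. Taking $z=-g$ shows that $T\sqrt g\ge1/7$. Put
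\[
b_0=\max\{0,\max_{\mathcal D}U\},\qquad k=\frac X{54}\ge2,\qquad \varrho=k^2g=\frac{mg}{(54T\sqrt g)^2}\le\frac{mg}2.
\]

On the circle $|z-g-mg|=2mg$, we have $U\le6T\sqrt{mg}$. The maximum principle on the annulus between this circle and $\partial\mathcal D$ gives
\[
U(z)\le b_0+6T\sqrt{mg}\,\log_2\frac{|z-g-mg|}{mg}
\]
there. Since $U\le b_0$ on $\mathcal D$, it follows that for $|z-g|\le\varrho$,
\[
U(z)\le b_0+\frac{9T\varrho}{\sqrt{mg}}=b_0+\frac k6.
\]

Now consider the subharmonic function $s\mapsto U(g-s^2)$ on the half-disk $|s|\le\sqrt\varrho$, $\operatorname{Re}s\ge0$. On the diameter it is nonpositive, because $g-s^2\in[g,1]$. On the arc it is at most $b_0+k/6$. The harmonic measure of the arc at a real point $s_0$ is $\frac4\pi\arctan(s_0/\sqrt\varrho)$. At $s_0=\sqrt{2g}$ this is at most $2/k$, so
\[
\log2=U(-g)\le\frac2k\Big(b_0+\frac k6\Big).
\]
Since $\log2>2/3$, we conclude that $b_0\ge k/6=X/324$.
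\end{proof}

\end{document}
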